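# The data cost of causal links in weakly nonlinear stochastic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response of one variable to a kick on another is a natural measure of causation. In a linear Markov network with $d$ nodes it can be inferred from a number of independent samples proportional to $d$. We determine how much of this survives a weak nonlinearity. We consider fully observed discrete-time networks with unit Gaussian noise, whose drift is a stable linear map plus an unknown term of Euclidean norm at most $\delta$. The linear part has stationary covariance of norm at most $\kappa>1$. For a trajectory of length $d^\alpha$, with $d\to\infty$ and $\alpha$ large, we prove that the smallest worst-case error on one response coefficient at a fixed lag is
$$(1-1/\kappa)^{\alpha+O(\sqrt\alpha)} .$$
This holds for every fixed $\delta>0$, so no polynomial amount of data makes the worst-case error vanish. The lower bound needs only four smooth nonlinear nodes, with arbitrarily small Lipschitz constant. The upper bound is attained by a corrected polynomial-dictionary estimator that does not know the linear part. We also prove a lower bound for damped networks with a positive fraction of isolated nodes, observed through independent one-step pairs, when the nonlinearity may be discontinuous.

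## I. Introduction

In physics, $x_j$ is said to influence $x_i$ when a kick on the first changes the later average of the second [1,2]. The fluctuation–dissipation relation expresses this change through unperturbed statistics [3], so a passive record determines it in principle. For applications, one needs to know how long the record must be.

Chibbaro, Furtlehner, Marchetta, Pantea and Rossetti [4] approach this question from two sides. For large linear networks, they compute the efficiency of a response-based link predictor when the number of samples $N$ is proportional to the number of nodes $d$. For nonlinear systems with three variables, they recover responses numerically with polynomial dictionaries and neural networks. They also find that a learned model can have accurate autocorrelations and an inaccurate response, a dissociation studied further in [5].

It is natural to try to join these two sides, and to infer links in a large network that is only slightly nonlinear. We find the limit of this programme when the form of the nonlinearity is unknown. In the linear case, least squares on $N$ independent samples estimates a response coefficient with variance at most $\kappa/(N-d-1)$. With an arbitrarily weak nonlinearity, accuracy $\Delta$ instead costs
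$$N=d^{\alpha},\qquad \alpha\sim\frac{\ln(1/\Delta)}{-\ln(1-1/\kappa)}\tag{1}$$
in the worst case, where $d\to\infty$ first and then $\Delta\to0$. The constant in (1) is exact.

Several kinds of obstruction were known. With hidden variables, different responses can be compatible with identical observations; see [6] and references therein. Here every variable is observed. Without regularity assumptions, conditional independence and Granger causality cannot be tested [7,8]. Our main example has a small Lipschitz constant, and the obstruction has a rate that can be attained.

A response coefficient is an average derivative [9], and the estimation of such functionals has a developed theory [10–12]. We take from it the comparison of two mixtures for lower bounds, and the use of second-order statistics for upper bounds. Its constructions do not apply directly. Here the law of the regressors is the invariant measure of the unknown map, and the trajectory also shows how each regressor was generated.

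The closest high-dimensional work is that of Baliga [13]. It determines, up to constants in the exponent, the cost of learning the whole score $\nabla\ln\rho$ from independent samples, including after Gaussian smoothing. It uses the same random field as Section III. A lower bound for the score does not imply one for a single correlation with the score, which is what a response is. The scaling $N=d^\alpha$ is familiar from kernel regression [14]. To our knowledge, neither half of (1) was known. The main new ingredient is a state-dependent rotation that creates a causal link while leaving the ensemble-averaged statistics of each transmission through the network exactly unchanged.

Section II sets up the problem and states the results. Section III constructs the hidden link and Section IV the estimator. Section V treats the damped networks and the sampling scheme of [4]. Two technical lemmas are proved in the appendices.

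## II. Response theory framework

### A. Weakly nonlinear networks

We study
$$x_{\tau+1}=Mx_\tau+f(x_\tau)+\eta_\tau ,\qquad x_\tau\in\mathbb R^d,\tag{2}$$
where the $\eta_\tau$ are independent standard Gaussian vectors and $M$ has spectral radius less than one. The linear part has stationary covariance $C=MCM^\top+I$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms.

For $\kappa>1$ and $\delta>0$, let $\mathcal S_d(\kappa,\delta)$ be the class of systems with $\|C\|\le\kappa$, $f$ Borel and $\sup|f|\le\delta$. Put
$$\lambda=\sqrt{1-1/\kappa},\qquad \mu=1/\sqrt\kappa,\qquad K=\frac{\delta\sqrt\kappa}{1-\lambda}.$$
The letter $B$ denotes constants that depend only on $\kappa$ and $\delta$ and may change from line to line.

The matrix $\tilde M=C^{-1/2}MC^{1/2}$ satisfies $\tilde M\tilde M^\top=I-C^{-1}\preceq\lambda^2I$. Hence $\|M^\tau\|\le\sqrt\kappa\,\lambda^\tau$.

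**Lemma 1.** *Each system in $\mathcal S_d(\kappa,\delta)$ has a unique invariant law $\rho$. The laws at time $\tau$ of copies started at $x$ and $x'$ differ in total variation by at most $B(1+|x-x'|)e^{-\tau/B}$. The same holds if $f(x_\tau)$ is replaced by a random vector of norm at most $\delta$, drawn afresh from a law depending on $x_\tau$.*

The proof is in Appendix A. In the stationary state,
$$x_\tau=G_\tau+D_\tau,\qquad G_\tau=\sum_{l\ge0}M^l\eta_{\tau-1-l}\sim\mathcal N(0,C),\qquad D_\tau=\sum_{l\ge0}M^lf(x_{\tau-1-l}),\tag{3}$$
with $|D_\tau|\le K$.

The response $\mathcal R_{j\to i}(t)$ is the derivative of $\mathbb E x_{i,t}$ with respect to a shift of $x_{j,0}$ in the stationary state. Shifting $x_0$ amounts to shifting $\eta_{-1}$, and $\mathbb E[\eta_{-1}\mid x_0]=-\nabla\ln\rho(x_0)$. This gives the fluctuation–dissipation relation
$$\mathcal R_{j\to i}(t)=\mathbb E[x_{i,t}\,\eta_{j,-1}]=-\mathbb E[x_{i,t}\,\partial_j\ln\rho(x_0)].\tag{4}$$
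In particular $|\mathcal R_{j\to i}(t)|\le\sqrt\kappa+K$. If $f$ is smooth and Lipschitz, then $\mathcal R_{j\to i}(1)=M_{ij}+\mathbb E\,\partial_jf_i(x_0)$.

### B. Main results

Fix $i\ne j$ and $t\ge1$. Define the minimax error
$$\mathcal E_d(\alpha)=\inf_{\hat{\mathcal R}}\ \sup_{\mathcal S_d(\kappa,\delta)}\mathbb E\,\big|\hat{\mathcal R}-\mathcal R_{j\to i}(t)\big| ,$$
where $\hat{\mathcal R}$ is any estimator based on a stationary trajectory $x_0,\dots,x_N$ with $N=\lfloor d^\alpha\rfloor$.

**Theorem 1.** *Fix $\kappa>1$, $0<\delta\le1$ and integers $t,k\ge1$. For all large $d$ there are a matrix $M$ and three probability laws $\pi_-,\pi_0,\pi_+$ on maps $f$ with the following properties.*

*(a) Almost surely $(M,f)\in\mathcal S_d(\kappa,\delta)$, and $f$ is smooth, is $\delta$-Lipschitz and has only four nonzero components.*

*(b) Under $\pi_0$ the drift does not depend on $x_j$. Under $\pi_\pm$, almost surely,*
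$$\pm\mathcal R_{j\to i}(t)\ge c\,\delta^2k^{-4}\lambda^{k+t-1},$$
*where $c>0$ is an absolute constant.*

*(c) If $N=o(d^{k/2})$, the three laws of $(x_0,\dots,x_N)$, averaged over $f$, are at total variation distance $o(1)$ from each other.*

Consequently, for any predictor asked to tell $\pi_+$ from $\pi_0$ with so few data, the true and false positive rates differ by $o(1)$. Its ROC curve tends to the diagonal, even if it knows $M$.

**Theorem 2.** *For all $\kappa>1$, $\delta>0$, $t\ge1$ and $\alpha>2$,*
$$\limsup_{d\to\infty}\mathcal E_d(\alpha)\le e^{B\sqrt\alpha}\lambda^{2\alpha}.$$
*The same bound holds if the data are $\lfloor d^\alpha\rfloor$ independent stationary pairs $(x_0,x_t)$.*

If two mixtures are at total variation distance $o(1)$ and their responses are separated by $2\Delta$, every estimator has mean error at least $\Delta(1-o(1))$ under one of them. Taking $k=\lfloor2\alpha\rfloor+1$ in Theorem 1 therefore gives, for $\alpha>2$ and $\delta\le1$,
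$$c_{\kappa,t}\,\frac{\delta^2}{\alpha^{4}}\Big(1-\frac1\kappa\Big)^{\alpha}\le\liminf_{d\to\infty}\mathcal E_d(\alpha)\le\limsup_{d\to\infty}\mathcal E_d(\alpha)\le e^{B\sqrt\alpha}\Big(1-\frac1\kappa\Big)^{\alpha}.\tag{5}$$
For $\delta>1$, use the lower bound at $\delta=1$. This proves (1).

The matrix $M$ in Theorem 1 is chosen by us. The next result uses the damped linear parts and the independent samples of [4].

**Theorem 3.** *Fix $0<\epsilon<1$, $0<\delta\le\epsilon^2/5$ and $\alpha>0$. Let $M_d=(1-\epsilon)I+\epsilon A_d$ be known stable matrices. Suppose that a fixed positive fraction of the nodes, including $i$ and $j$, are isolated in $A_d$. The data are $\lfloor d^\alpha\rfloor$ independent stationary pairs $(x_0,x_1)$. Then the minimax error for $\mathcal R_{j\to i}(1)$, over Borel maps $f$ with $\sup|f|\le\delta$ and two nonzero components, has lower limit at least*
$$\tfrac1{12}\,\epsilon\,\delta^2(1-\epsilon)^{2\alpha+1}.$$

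Sparse Erdős–Rényi graphs have a positive fraction of isolated nodes with high probability. For $A_d=0$ one has $1-1/\|C\|=(1-\epsilon)^2$, so the rate in Theorem 3 matches Theorem 2. The exponent in (1) is then close to $\ln(1/\Delta)/(2\epsilon)$ for weak damping.

## III. A causal link hidden by a rotation

This section proves Theorem 1. A random function of degree $k$ of the observed variables behaves like fresh noise until about $d^{k/2}$ samples are available. It therefore acts as a hidden common cause, although nothing is hidden. We give this common cause a rotational symmetry, and use the symmetry to insert a link.

### A. The network

Let $m=\lfloor(d-3-t)/2\rfloor$, and write $\hat u=u/|u|$. Let $\Theta=(\Theta_1,\Theta_2,\Theta_3)$ be three tensors of order $k$ on $\mathbb R^m$ with independent standard Gaussian entries. Define
$$g_l(u)=\langle\Theta_l,\hat u^{\otimes k}\rangle,\qquad l=1,2,3 .$$
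These are independent spherical $k$-spin fields, with covariance $\langle\hat u,\hat u'\rangle^k$. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Put
$$\psi(\xi)=\frac{\xi}{\sqrt{1+|\xi|^2}},\qquad h(u)=\zeta(|u|/\sqrt m)\,\psi(g(u))\in\mathbb R^3 .$$

Fix also a smooth nonzero function $\chi:\mathbb R^3\to[0,1]$ that is radial about $e_2$ and supported in $|y-e_2|\le1/2$. For $s\in\{-1,0,1\}$, let $\nu_s(y)$ be the image of $e_3$ under the rotation of angle $-s\chi(y)$ about the axis $\hat y$. Then $\nu_s$ is smooth, it equals $e_3$ outside that ball, and
$$\nu_0\equiv e_3,\qquad \langle\nu_s(y),y\rangle=y_3 .\tag{6}$$

The nodes are $u,v\in\mathbb R^m$, $y\in\mathbb R^3$ and $w\in\mathbb R$, with dynamics
$$\begin{aligned}
u_{\tau+1}&=\eta^u_\tau, & y_{\tau+1}&=a\,h(u_\tau)+\eta^y_\tau,\\
v_{\tau+1}&=\sqrt{\kappa-1}\,u_\tau+\eta^v_\tau, & w_{\tau+1}&=a\,\langle\nu_s(y_\tau),h(v_\tau)\rangle+\eta^w_\tau .
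\end{aligned}\tag{7}$$
Here $a=c_0\delta/k^2$, with $c_0$ a small absolute constant.

To reach lag $t$, append a chain $w^{(1)}=w$, $w^{(l+1)}_{\tau+1}=\lambda w^{(l)}_\tau+\text{noise}$, for $l<t$. Any leftover node is pure noise. Take $x_j=y_1$ and $x_i=w^{(t)}$, so that
$$\mathcal R_{j\to i}(t)=\lambda^{t-1}\mathcal R_{y_1\to w}(1).$$
The covariance $C$ is diagonal with entries at most $\kappa$. For $s=0$, the drift does not involve $y$.

We next bound the Lipschitz constant. The unit sphere has a $1/(2k)$-net with at most $(1+4k)^m$ points. The norm of $\Theta_l$ as a $k$-linear form is at most twice its maximum over $k$-tuples from the net. By a union bound, with probability $1-o(1)$ this norm is at most
$$4\sqrt{km\ln(1+4k)}\le8k\sqrt m .$$
On this event $|\nabla g_l|\le32k^2$ wherever $|u|\ge\sqrt m/4$. For $c_0$ small, both $\sup|f|$ and the Lipschitz constant of $f$ are then at most $\delta$.

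### B. The three ensembles produce the same data

**Lemma 2.** *Take $n$ independent copies of a random $L$-tuple of points of $\mathbb R^m$, independent of $\Theta$. Suppose each point has a uniformly distributed direction. Let $\Gamma$ be the $L\times L$ matrix $(\langle\hat u,\hat u'\rangle^k)$ of one tuple. Consider the joint law of all the points and of the values of $g$ at them. If each tuple is given its own independent copy of $g$, this law changes in total variation by at most*
$$n\,\mathbb P(\Gamma\not\succeq\beta I)+c_k\,\frac{nL}{\beta\,m^{k/2}}\qquad\text{for every }\beta>0 .$$

*Proof.* Condition on the points. For each component of $g$, the two laws are centred Gaussians with covariances $\Sigma+E$ and $\Sigma$. Here $\Sigma$ is block diagonal, and $E$ contains the entries between different tuples. We use the inequality [15]
$$d_{\rm TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma+E)\big)\le\tfrac32\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_{\rm HS}.$$
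When $\Sigma\succeq\beta I$, the right side is at most $3\|E\|_{\rm HS}/(2\beta)$. Independent uniform directions satisfy $\mathbb E\langle\hat u,\hat u'\rangle^{2k}\le(2k-1)!!\,m^{-k}$. Hence $\mathbb E\|E\|_{\rm HS}\le nL\sqrt{(2k-1)!!}\;m^{-k/2}$. Sum over the three components. ∎

Given $\Theta$, the blocks $(u_{\tau-1},v_\tau,y_\tau,w_{\tau+1})$ are independent and identically distributed. The trajectory is obtained from $N+t+2$ blocks and independent noise, by a rule that does not depend on $s$ or $\Theta$.

Within a block, the overlap $\langle\hat u,\hat v\rangle$ tends to $\lambda$, and fixed deviations have probability exponentially small in $m$. Apply Lemma 2 with $L=2$ and $\beta=(1-\lambda)/2$. When $N=o(d^{k/2})$, we may give every block its own $\Theta$, at a cost $o(1)$ in total variation. It remains to compare single blocks.

**Lemma 3.** *The law of one block, averaged over $\Theta$, does not depend on $s$.*

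*Proof.* The law of $(u,v,y)$ does not involve $s$. Condition on $(u,v)$. The law of $(g(u),g(v))$ is invariant under simultaneous orthogonal maps of $\mathbb R^3$, and so is the law of $(h(u),h(v))$.

Conditioning further on $y$ reweights this law by $e^{-|y-ah(u)|^2/2}$. The conditional law of $h(v)$ is therefore invariant under every rotation that fixes $y$. By construction, $\nu_s(y)=Oe_3$ for such a rotation $O$. Thus
$$\langle\nu_s(y),h(v)\rangle=\langle e_3,O^\top h(v)\rangle$$
has the same conditional law as $\langle e_3,h(v)\rangle$. ∎

### C. The three ensembles respond differently

For a given $\Theta$, the response is
$$\mathcal R_{y_1\to w}(1)=a\,\mathbb E\big[\langle\partial_1\nu_s(y),h(v)\rangle\,\big|\,\Theta\big].$$
The integrand is bounded, and the square of this expression is an average over two blocks. Lemma 2 with $n=2$ thus shows that its variance over $\Theta$ tends to zero. Its mean tends to
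$$\mathcal R_s=a\,\mathbb E\langle\partial_1\nu_s(y),\psi(\xi')\rangle,\qquad y=a\psi(\xi)+\eta,\qquad \xi'=\omega\xi+\sqrt{1-\omega^2}\,Z ,$$
where $\omega=\lambda^k$ and $\xi,\eta,Z$ are independent standard Gaussians in $\mathbb R^3$.

By isotropy, $\mathbb E[\psi(\xi')\mid\xi]=\vartheta(|\xi|)\,\xi$ for a scalar function $\vartheta$. The map $\psi$ is odd and $\nabla\psi(x)\succeq(1+|x|^2)^{-3/2}I$. Integrating $\nabla\psi$ along the segment from $\sqrt{1-\omega^2}\,Z$ to $\xi'$ gives
$$\vartheta(|\xi|)\ge\omega\,\mathbb E_Z\big(1+(|\xi|+|Z|)^2\big)^{-3/2}.$$

Again by isotropy, the density of $y$ times $\mathbb E[\psi(\xi')\mid y]$ has the form $b(|y|)\,y$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^3$. Symmetrizing under $\xi\to-\xi$, we get
$$b(|y|)\,|y|^2=\varphi(y)\,\mathbb E\Big[\vartheta(|\xi|)\,e^{-a^2|\psi(\xi)|^2/2}\,\langle y,\xi\rangle\sinh\big(a\langle y,\psi(\xi)\rangle\big)\Big].$$
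The last two factors have the same sign, and $|\sinh x|\ge|x|$. Hence $b(|y|)\ge c\,a\,\omega\,\varphi(y)$ with $c>0$ absolute.

Differentiating (6) and using Rodrigues' rotation formula gives
$$\langle\partial_1\nu_s(y),y\rangle=-\langle\nu_s(y),e_1\rangle=s\,\hat y_2\sin\chi-(1-\cos s\chi)\,\hat y_1\hat y_3 .$$
The last term is odd in $y_1$, so its integral against $b$ vanishes. Also $\hat y_2>0$ on the support of $\chi$. Therefore, for $s=\pm1$,
$$s\,\mathcal R_s=a\int b(|y|)\,\hat y_2\sin\chi(y)\,dy\ \ge\ c\,a^2\lambda^k .$$

Finally, condition $\Theta$ on the Lipschitz event of Section III A, and on both responses being within $|\mathcal R_{\pm1}|/2$ of their limits. This event has probability $1-o(1)$, so the conditioning changes the laws of the data by $o(1)$. The resulting laws of $f$ for $s=-1,0,1$ are $\pi_-,\pi_0,\pi_+$. This proves Theorem 1. ∎

## IV. An estimator that reaches the limit

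This section proves Theorem 2. With $d^\alpha$ samples, a polynomial dictionary for the invariant density can be fitted up to degree about $\alpha$, which leaves an error of about $\lambda^\alpha$. A fit of degree $2\alpha$ is too noisy to be used pointwise. It can still be used linearly inside an average, and this squares the error.

Let $\ell=\lceil\alpha\rceil-1\ge2$. Choose $\alpha'\in(\ell,\alpha)$ and put $n=\lfloor d^{\alpha'}\rfloor$. Extract $4n$ equally spaced pairs $(x_\tau,x_{\tau+t})$ from the trajectory. The gaps have order $d^{\alpha-\alpha'}$, so by Lemma 1 and (3) these pairs are within $o(1)$ in total variation of independent stationary pairs. We treat them as independent and split them into four batches of size $n$.

The final estimate will be clipped to $[-\sqrt\kappa-K,\sqrt\kappa+K]$, so it suffices to bound its error with probability $1-o(1)$. All limits below are uniform over $\mathcal S_d(\kappa,\delta)$. Constants in $O(\cdot)$ may depend on $\ell$.

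### A. The invariant density

Let $\gamma$ be the standard Gaussian measure, $\|\cdot\|_p$ the norm of $L^p(\gamma)$, and $\Pi_k$ the orthogonal projection onto polynomials of degree at most $k$.

**Lemma 4.** *From the first batch one can construct a matrix $\hat C$, with $I\preceq\hat C\preceq\kappa I$, such that the following holds with probability $1-o(1)$. Let $r$ be the density of $z=\hat C^{-1/2}x$ with respect to $\gamma$, where $x\sim\rho$ is independent of $\hat C$. Let $\partial$ be the derivative along $e_*=\hat C^{-1/2}e_j$. Then for each fixed $p\ge1$ and $k\ge1$, and $d$ large,*
$$\int\big(r^p+r^{-p}+|\partial r|^p\big)\,d\gamma\le e^{Bp^2},\tag{8}$$
$$\|r-\Pi_kr\|_2+\|\partial(r-\Pi_kr)\|_2\le\lambda^ke^{B\sqrt k}.\tag{9}$$

The proof is in Appendix B. From now on we condition on such a $\hat C$. With $Y=x_{i,t}$ and $z=\hat C^{-1/2}x_0$, relation (4) becomes
$$\mathcal R_{j\to i}(t)=\mathbb E\Big[Y\Big(\langle e_*,z\rangle-\frac{\partial r}{r}(z)\Big)\Big].\tag{10}$$

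Write $[\cdot]_T$ for clipping to $[-T,T]$, and put $\bar Y=[Y]_T$. By (3), $\mathbb E|Y|^p\le e^{Bp^2}$. Take $T=e^{B_1\sqrt\ell}$, with $B_1$ a large constant depending only on $\kappa$ and $\delta$. Markov's inequality with $p=2+\sqrt\ell$ gives
$$\gamma(r<1/T)+\|(|\partial r|-T)_+\|_2^2+\mathbb E(Y-\bar Y)^2\le T^{2-p}e^{Bp^2}\le\lambda^{4\ell}.\tag{11}$$
The factor multiplying $Y$ in (10) is $\mathbb E[\eta_{j,-1}\mid x_0]$, whose second moment is at most one. Replacing $Y$ by $\bar Y$ therefore changes (10) by at most $\lambda^{2\ell}$.

### B. The estimator and its error

Let $\mathcal K_k(z,z')=\sum H(z)H(z')$, where the sum runs over the orthonormal Hermite polynomials of degree at most $k$. Define
$$\hat r_1=\frac1n\sum_{\text{batch }2}\mathcal K_\ell(z_s,\cdot),\qquad \hat r_2=\frac1n\sum_{\text{batch }3}\mathcal K_{2\ell}(z_s,\cdot),$$
$$J=\frac1{\max(\hat r_1,1/T)},\qquad Q=[\partial\hat r_1]_T .$$
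The estimator is
$$\hat{\mathcal R}=\frac1n\sum_{\text{batch }4}\bar Y_s\,\Big[\langle e_*,\cdot\rangle-J\,\partial\hat r_2-JQ\,(1-J\hat r_2)\Big](z_s).\tag{12}$$

*a. Fluctuations.* A polynomial $P$ of degree at most $k$ satisfies $\|\partial P\|_2\le\sqrt k\,\|P\|_2$, and $\|P\|_4\le3^{k/2}\|P\|_2$ by Gaussian hypercontractivity [16]. For $k\le2\ell$ this gives
$$\mathbb E P(z)^2\le\|r\|_2\|P\|_4^2=O(\|P\|_2^2).\tag{13}$$
Each empirical Hermite coefficient thus has variance $O(1/n)$, and
$$\mathbb E\|\hat r_1-\Pi_\ell r\|_2^2=O(d^\ell/n)=o(1),\qquad \mathbb E\|\hat r_2\|_2^2=O(1+d^{2\ell}/n).\tag{14}$$

The quantities $|\bar Y|$, $J$ and $|Q|$ are at most $T$. Given the first three batches, (12) therefore has variance $O((1+\|\hat r_2\|_2^2)/n)$. The mean of this variance is $O(1/n+d^{2\ell}/n^2)=o(1)$.

The conditional mean of (12) depends on the third batch only through $\mathcal L(\hat r_2)$, where
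$$\mathcal L(P)=\mathbb E\big[\bar Y\,(J\partial P-J^2QP)(z)\big],\qquad |\mathcal L(P)|\le T^4\|r\|_2\big(\|P\|_2+\|\partial P\|_2\big).\tag{15}$$
Here the expectation is over a fresh pair $(z,Y)$. On polynomials of degree at most $2\ell$, the functional $\mathcal L$ is the scalar product with a polynomial $P_*$ of degree at most $2\ell$ and norm $O(1)$. So $\mathcal L(\hat r_2)$ is the average of $P_*$ over the third batch. It has mean $\mathcal L(\Pi_{2\ell}r)$ and, by (13), variance $O(1/n)$.

*b. Bias.* By (9) and (15),
$$|\mathcal L(r-\Pi_{2\ell}r)|\le\lambda^{2\ell}e^{B\sqrt\ell}.$$
We may therefore replace $\hat r_2$ by $r$ in the conditional mean of (12). The remaining error is governed by the identity
$$r\Big(\frac{\partial r}r-J\partial r-JQ(1-Jr)\Big)=(1-Jr)(\partial r-Q)+Q(1-Jr)^2 ,$$
and is thus at most
$$T\,\|1-Jr\|_2\,\|\partial r-Q\|_2+T^2\,\|1-Jr\|_2^2 .\tag{16}$$
Pointwise,
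$$|1-Jr|\le T|\hat r_1-r|+\mathbf 1_{\{r<1/T\}},\qquad |\partial r-Q|\le|\partial(r-\hat r_1)|+(|\partial r|-T)_+ .$$
By (9), (11) and (14), both functions have norm at most $\lambda^\ell e^{B\sqrt\ell}$ with probability $1-o(1)$. So (16) is at most $\lambda^{2\ell}e^{B\sqrt\ell}$.

Adding these errors and using $\alpha-1\le\ell<\alpha$ proves Theorem 2. ∎

## V. Damped networks observed through independent pairs

This section proves Theorem 3. We start from a system in which a common cause drives $x_i$ and $x_j$, with no link between them. We then build a system with a link and the same one-step statistics. The second system is a Markovian projection in the spirit of [17], made deterministic by storing random choices in fine details of the state, as in [7].

The non-isolated nodes will evolve independently of the others, in the same way in both systems, so we discard them. Then $M=\lambda I$, where in this section $\lambda=1-\epsilon$ and $\kappa=1/(1-\lambda^2)$. Let $u\in\mathbb R^m$ collect the isolated nodes other than $i$ and $j$. Put
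$$k=\lfloor2\alpha\rfloor+1,\qquad \omega=\lambda^k,\qquad e=(e_i+e_j)/\sqrt2 .$$

*a. A system without a link.* Take $f(x)=\delta\,\mathrm{sgn}(g_1(u))\,e$, with $g_1$ as in Section III. Its response $\mathcal R_{j\to i}(1)$ is zero. With $\xi_\tau=\mathrm{sgn}\,g_1(u_\tau)$, we have
$$S:=\langle e,x_0\rangle=V+D,\qquad D=\delta\sum_{l\ge0}\lambda^l\xi_{-1-l},\qquad |D|\le\delta/\epsilon ,$$
where $V\sim\mathcal N(0,\kappa)$ is independent of $\Theta$ and of the path of $u$. Let $\mathbb Q$ be the law of one pair $(x_0,x_1)$, averaged over $\Theta$. We claim that the law of the $N$ pairs is within $o(1)$ of $\mathbb Q^{\otimes N}$.

Represent each pair by $(x_0,x_1-\lambda x_0)$, and truncate $D$ after $L=\lceil\ln^2d\rceil$ terms. Since $V$ is an independent Gaussian, this costs at most $N\delta\lambda^L/\epsilon=o(1)$ in total variation. A truncated pair involves $g_1$ only at $u_{-L},\dots,u_0$.

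Outside an event of probability smaller than any power of $1/d$, every overlap $\langle\hat u_\tau,\hat u_{\tau'}\rangle$ among these points is within $m^{-1/3}$ of $\lambda^{|\tau-\tau'|}$. The matrix $\Gamma$ is then within $o(1)$ in operator norm of $(\omega^{|\tau-\tau'|})$, whose eigenvalues are at least $(1-\omega)/(1+\omega)$. Since $NL\,m^{-k/2}\to0$, Lemma 2 proves the claim.

*b. A randomized system with a link.* Let $\bar\xi(x)=\mathbb E[\xi_0\mid x_0=x]$, with $\Theta$ averaged out. Consider the chain
$$x_{\tau+1}=\lambda x_\tau+\delta\sigma_\tau e+\eta_\tau ,\tag{17}$$
where $\sigma_\tau=\pm1$ is drawn afresh with mean $\bar\xi(x_\tau)$. Its transition kernel is the conditional law of $x_1$ given $x_0$ under $\mathbb Q$. The two marginals of $\mathbb Q$ are equal, so the stationary pairs of (17) have law exactly $\mathbb Q$.

The function $\bar\xi$ depends only on $(S,u_0)$, and Bayes' formula gives $\partial_S\bar\xi=\mathrm{Cov}(\xi_0,D\mid S,u_0)/\kappa$. The response of (17) is therefore
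$$\mathcal R_*=\frac{\delta}{2\kappa}\,\mathbb E\,\mathrm{Cov}(\xi_0,D\mid S,u_0).$$

Condition on $u_0$ with $|u_0|^2/m\to\kappa$. As $d\to\infty$, the finite-dimensional laws of $(g_1(u_\tau))_{\tau\le0}$ tend to those of a stationary Gaussian Markov sequence with correlations $\omega^{|\tau-\tau'|}$. Hence the bounded pair $(\xi_0,D)$ converges in law. With $\varphi_\kappa$ the density of $V$, the averaged conditional covariance is
$$\mathbb E[\xi_0D]-\int\frac{\mathbb E[\xi_0\varphi_\kappa(x-D)]\;\mathbb E[D\varphi_\kappa(x-D)]}{\mathbb E\varphi_\kappa(x-D)}\,dx .$$
It converges by dominated convergence, so we may compute it in the limit model.

There it equals $\mathbb E[\xi_0D]-\mathbb E[\xi_0\bar D(S)]$, with $\bar D(S)=\mathbb E[D\mid S]$. The first term is
$$\frac{2\delta}\pi\sum_{l\ge0}\lambda^l\arcsin\omega^{l+1}\ge\frac{2\delta\omega}{\pi}.$$
For the second term, $\bar D$ is odd and has derivative $\mathrm{Var}(D\mid S)/\kappa\le\delta^2/(\epsilon^2\kappa)$. Since $\mathbb ES^2\le2\kappa$, the root mean square of $\bar D(S)$ is at most $\sqrt2\,\delta^2/\epsilon^2\le\sqrt2\,\delta/5$. By Mehler's formula, the conditional mean of $\xi_0$ given $V$ and the strict past of the Gaussian sequence has root mean square at most $\omega$. The second term is thus at most $\sqrt2\,\delta\omega/5$.

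As $2/\pi-\sqrt2/5>1/3$ and $1/\kappa\ge\epsilon$, we obtain
$$\liminf_{d\to\infty}\mathcal R_*>\epsilon\,\delta^2\lambda^k/6 .$$

*c. Removing the randomization.* Fix $d$. Partition the state space into cubes of volume $v$, and attach to the cubes independent uniform variables on $[-1,1]$. Let $U(x)$ be the variable of the cube containing $x$, and set
$$f(x)=\delta\,\mathrm{sgn}\big(\bar\xi(x)-U(x)\big)\,e .$$

Run finitely many copies of this system for $L'$ steps, from independent standard Gaussian initial states. Averaged over $U$, they coincide with independent copies of (17) until some cube is visited twice. Each new state has conditional density at most one, so the probability of a repeat tends to zero with $v$. By Lemma 1, the copies approach stationarity as $L'\to\infty$, uniformly in $U$ and $v$. Letting $v\to0$ and then $L'\to\infty$ shows that the law of $N$ stationary pairs tends to $\mathbb Q^{\otimes N}$ in total variation.

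By (4), the response is $\mathbb E[f_i(x_0)\eta_{j,-1}\mid U]$. Its first and second moments over $U$ are expectations over one and two copies, and the integrands have uniformly bounded second moments. The same coupling shows that these moments tend to $\mathcal R_*$ and $\mathcal R_*^2$.

Choose $v=v(d)$ small enough. The response is then at least $\epsilon\delta^2\lambda^k/6$ with probability $1-o(1)$, while the law of the data is within $o(1)$ of that of paragraph *a*. Every estimator asymptotically loses half of this separation under one of the two mixtures. Since $k\le2\alpha+1$, this proves Theorem 3. ∎

## VI. Conclusions

Uniformly accurate inference of responses from $N\propto d$ samples does not survive an unknown nonlinearity, however weak. In the worst case, each further power of $d$ in the length of the record multiplies the error by about $1-1/\kappa$. The lower bound covers every learning method, including neural networks and reservoirs, and it extends to every class of systems that contains (7). A polynomial dictionary with one second-order correction attains the optimal exponential rate in $\alpha$.

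The results have three limits.

(i) The hard nonlinearities depend on many variables at once. Prior knowledge of sparsity or locality, of the kind used in the dictionary methods of [4], can exclude them.

(ii) Theorem 2 requires a bound on the Euclidean norm of $f$, so it does not cover a nonlinearity of fixed size on every node. It also concerns the amount of data and makes no claim about computing time.

(iii) Equation (5) is a worst case over linear parts. For weak damping, our lower bound uses independent pairs and a discontinuous $f$. Whether an unbroken trajectory of a given weakly damped network allows a better rate remains open.

## Appendix A: Relaxation to the invariant measure

We prove Lemma 1. Two copies driven by the same noise satisfy
$$|x_\tau-x'_\tau|\le\sqrt\kappa\,\lambda^\tau|x-x'|+2K .$$
After at most $B\ln(2+|x-x'|)$ steps they are within $2K+1$ of each other. Their next drifts then differ by a vector of length $l\le K':=\sqrt\kappa\,(2K+1)+2\delta$.

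For the next step, use the same noise orthogonally to this vector. Along the vector, use the same noise outside the interval $[-K'-1,K'+1]$. Inside the interval, the Gaussian density is at least some $p_*>0$. We can therefore match mass $p_*$ on $[0,1]$ with its translate by $l$, and couple the rest of the interval arbitrarily.

With probability at least $p_*$ the copies meet. Otherwise they are within $3K'+2$, and a bounded number of steps with common noise allows a new attempt. The probability of not having met by time $\tau$ is thus at most $\min\{1,B(2+|x-x'|)^Be^{-\tau/B}\}$. Raising this to the power $1/B$ and enlarging $B$ gives the stated bound. Only $|f|\le\delta$ was used, so the argument also covers randomized forces.

For the chain started at $0$, the mean $\mathbb E|x_\tau|$ is bounded in $\tau$. Its laws therefore form a Cauchy sequence in total variation. The limit is invariant, and the coupling bound makes it unique. ∎

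## Appendix B: Whitening and regularity of the invariant density

We prove Lemma 4.

*a. Construction of $\hat C$.* The covariance of $x$ need not be close to $C$ in operator norm, so we combine it with information from the tails.

By (3) and Bessel's inequality, $\|\mathbb E\,G_0D_0^\top\|_{\rm HS}\le\sqrt\kappa K$. Hence $\|\mathbb E\,xx^\top-C\|_{\rm HS}\le2\sqrt\kappa K+K^2$. The empirical second moment $\hat\Sigma$ has mean squared Hilbert–Schmidt error $O(d^2/n)=o(1)$. With probability $1-o(1)$, therefore,
$$\|\hat\Sigma-C\|_{\rm HS}\le K_0:=2\sqrt\kappa K+K^2+1 .\tag{B1}$$

Let $\bar\Phi$ be the standard Gaussian tail function and $L=(\ln d)^{1/4}$. For a unit vector $\theta$, let $s_\theta=(\theta^\top C\theta)^{1/2}$, and let $\hat q_\theta$ be the empirical upper quantile of $\langle\theta,x\rangle$ at level $\bar\Phi(L)$. By (3),
$$\mathbb P\big(\langle\theta,x\rangle>Ls_\theta+K+1\big)\le\bar\Phi(L+\mu),\qquad \mathbb P\big(\langle\theta,x\rangle>Ls_\theta-K-1\big)\ge\bar\Phi(L-\mu).$$
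Both bounds differ from $\bar\Phi(L)$ by $d^{-o(1)}$. By the Vapnik–Chervonenkis inequality [18], with probability $1-o(1)$ the empirical frequencies of all half-spaces are accurate to $O(\sqrt{d\ln n/n})=o(d^{-1/2})$. On this event,
$$\big|\hat q_\theta-L(\theta^\top C\theta)^{1/2}\big|\le K+1\quad\text{for all unit }\theta .\tag{B2}$$

Choose measurably a symmetric $\hat C$, with $I\preceq\hat C\preceq\kappa I$, that satisfies (B1) and (B2) in place of $C$. Take $\hat C=I$ if there is none. With probability $1-o(1)$,
$$\|\hat C-C\|_{\rm HS}\le2K_0,\qquad \|\hat C-C\|\le4\sqrt\kappa\,(K+1)/L\to0 .$$

*b. A representation of $z$.* Fix such a $\hat C$. Since $\mu^2\hat C\preceq I$, we can write $\eta_{-1}=\mu\hat C^{1/2}Z+\eta'$, where $Z$ is standard Gaussian and $\eta'$ is an independent Gaussian. Both are independent of the past.

The vector $\hat C^{-1/2}(MG_{-1}+\eta')$ is Gaussian with covariance
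$$\lambda^2I+\hat C^{-1/2}(C-\hat C)\hat C^{-1/2}.$$
Write the square root of this matrix as $\lambda I+E$. Then $\|E\|_{\rm HS}\le2K_0/\lambda$ and $\|E\|\to0$, and the vector equals $(\lambda I+E)G$ with $G$ standard Gaussian. By (3),
$$z=\lambda G+\mu Z+D,\qquad D=EG+\hat C^{-1/2}D_0 ,\tag{B3}$$
where $Z$ is independent of $(G,D)$ and $\lambda^2+\mu^2=1$.

We have $|D|^2\le2K^2+2|EG|^2$. Whenever $p>0$ and $8p\|E\|^2\le1$, it follows that
$$\mathbb Ee^{p|D|^2}\le e^{2pK^2}\det(I-4pE^2)^{-1/2}\le e^{2pK^2+4p\|E\|_{\rm HS}^2}\le e^{Bp}.\tag{B4}$$
This covers every fixed $p$ once $d$ is large.

*c. Moments.* Absorbing $D$ into a shift of $Z$ gives
$$r(z)=\mathbb E[\Lambda\mid\lambda G+\mu Z=z],\qquad \Lambda=\exp\Big(\frac{\langle D,Z\rangle}\mu-\frac{|D|^2}{2\mu^2}\Big).$$
For $p\ge1$, Jensen's inequality and (B4) yield
$$\int r^{\pm p}\,d\gamma\le\mathbb E\Lambda^{\pm p}=\mathbb Ee^{p(p\mp1)|D|^2/(2\mu^2)}\le e^{Bp^2}.$$

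Next, $\partial\ln r(z)=\langle e_*,z\rangle-\mathbb E[\eta_{j,-1}\mid x_0]$, so (3) gives $\mathbb E|\partial\ln r(z)|^{2p}\le(Bp)^p$. By Cauchy–Schwarz,
$$\int|\partial r|^p\,d\gamma\le\big(\mathbb E|\partial\ln r(z)|^{2p}\big)^{1/2}\Big(\int r^{2p-1}d\gamma\Big)^{1/2}\le e^{Bp^2}.$$
This proves (8).

*d. Hermite coefficients.* Let $r_q$ be the component of $r$ in the span of the Hermite polynomials of degree exactly $q$. Let $H$ be a unit vector in that span. The entries of $\nabla^lH$ have Hermite degree $q-l$, and $\int|\nabla^lH|^2d\gamma=q!/(q-l)!\le q^l$.

Expand $H(z)$ in powers of $D$ using (B3), and average over $Z$ with Mehler's formula. This gives
$$\int Hr\,d\gamma=\sum_{l=0}^q\frac{\lambda^{q-l}}{l!}\,\mathbb E\big\langle D^{\otimes l},\nabla^lH(G)\big\rangle .$$
Put $\beta=\sqrt q/\lambda$. We use Cauchy–Schwarz, then $(\beta|D|)^l/l!\le2^{-l}e^{2\beta|D|}$, and finally $4\beta|D|\le4\beta^2/p+p|D|^2$ together with (B4):
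$$\|r_q\|_2\le\lambda^q\sum_l\frac{\beta^l}{l!}\big(\mathbb E|D|^{2l}\big)^{1/2}\le2\lambda^q\big(\mathbb Ee^{4\beta|D|}\big)^{1/2}\le2\lambda^q\exp\Big(\frac{2q}{\lambda^2p}+Bp\Big).$$
For fixed $p$ and large $d$, this holds for all $q$ at once.

Take $p=p_0\sqrt k$, where $p_0$ satisfies $e^{2/(\lambda^2p_0)}\le\lambda^{-1/2}$. For $q>k$ we get
$$\|r_q\|_2\le\lambda^ke^{B\sqrt k}\,\lambda^{(q-k)/2}.$$
The function $r$ is smooth and $r,\partial r\in L^2(\gamma)$, so its Hermite series may be differentiated term by term. Since $|e_*|\le1$, we have $\|\partial r_q\|_2\le\sqrt q\,\|r_q\|_2$. Summing over $q>k$ proves (9). ∎
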